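\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Res}{Res}
\newcommand{\T}{{\sf T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\renewcommand{\H}{\mathbf{H}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
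\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\zo}{\mathbf{0}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bLambda}{\boldsymbol{\Lambda}}
\newcommand{\eps}{\varepsilon}

\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\title{Hessian Eigenspectra of Nonlinear Models, One Sample at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hessian of a generalized linear model is a sample covariance matrix whose weights depend on the samples.
Liao and Mahoney found a deterministic equivalent for its resolvent, and used it to describe the bulk of the spectrum and the isolated eigenpairs.
We give a short, self-contained proof of their theorem.
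Starting from the deterministic equivalent, we put in the samples one at a time, each in exchange for an equal share of a fixed matrix.
The resolvent then moves as a martingale, up to an error that a linear recursion controls.
There is no separate concentration step, no stability analysis of the fixed-point equation, and no truncation.
The weights may be unbounded and of either sign, and the error bound improves from $n^{-1/4}$ to $n^{-1/2}$.
We also make explicit a nondegeneracy condition without which the statement can fail, and we deduce the results on the bulk and on the isolated eigenpairs.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The eigenvalues of the Hessian describe the local curvature of a loss function, and its isolated eigenvectors often carry information about the model behind the data.
Both can be computed in high dimensions for the \emph{generalized generalized linear models} (G-GLMs) of Liao and Mahoney~\cite{LM}.
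The data are $n$ independent copies $(\x_i,y_i)$ of a feature $\x\sim\NN(\bmu,\C)$ in $\RR^p$ and a response $y\sim f(\cdot\mid\w_*^\T\x)$.
At a deterministic point $\w$, the empirical risk $\frac1n\sum_i\ell(y_i,\w^\T\x_i)$ has Hessian
\begin{equation}\label{eq:H}
\H=\frac1n\sum_{i=1}^n g_i\x_i\x_i^\T,\qquad g_i=\ell''(y_i,\w^\T\x_i),
\end{equation}
where $\ell$ is differentiated in its second argument.
The weight $g_i$ depends on $\x_i$. In non-convex problems such as phase retrieval, it is also unbounded and takes both signs.

The main theorem of \cite{LM} (Theorem~4 there, from which the other three are derived) approximates the resolvent $\Q(z)=(\H-z\I_p)^{-1}$ by a deterministic matrix $\bar\Q(z)$.
Its proof follows the usual plan of random matrix theory.
One shows that $\Q$ concentrates around $\EE[\Q]$, that $\EE[\Q]$ nearly solves a fixed-point equation, and that near solutions are close to the exact one.
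In this article, one telescoping sum replaces these three arguments.

\subsection{Our approach}

The deterministic equivalent can be written as
\[
\bar\Q=(\M-z\I_p)^{-1},\qquad \M=\EE[\tau\x\x^\T],\qquad \tau=\frac{g}{1+g\delta},
\]
where $g=\ell''(y,\w^\T\x)$ and $\delta$ is a deterministic number close to $\frac1n\tr\C\bar\Q$.
We go from $\M$ to $\H$ in $n$ steps. Step $k$ removes $\frac1n\M$ and then adds $\frac1n g_k\x_k\x_k^\T$.
If $\R$ is the resolvent between these two moves, they change the resolvent by
\[
\frac1n\R\M\R+O(n^{-2})\qquad\text{and}\qquad-\frac1n\,\frac{\R\,(\tau_k\x_k\x_k^\T)\,\R}{1+\eps_k},
\qquad \eps_k=\tau_k\Big(\frac1n\x_k^\T\R\x_k-\delta\Big).
\]
Apart from the factor $1+\eps_k$, the two leading terms cancel in conditional mean.
So the resolvent stays near $\bar\Q$ while the $\eps_k$ are small, and the next $\eps_k$ is small while the resolvent is near $\bar\Q$.
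Because the second move has rank one, this feedback is \emph{linear}, and an induction on $k$ closes it.

\subsection{Our main contributions}

The formulas in Theorems~\ref{theo:lsd}--\ref{theo:DE} are those of \cite{LM}, and we keep the numbering of that paper. We contribute:
\begin{enumerate}
\item a three-step proof of the deterministic equivalent (Theorem~\ref{theo:DE}), whose only non-elementary probabilistic input is Burkholder's inequality;
\item a short proof that $\delta$ exists and is unique for weights of either sign, with no moment condition (Lemma~\ref{lem:delta}); and
\item derivations of the limiting spectral measure and of the isolated eigenpairs (Theorems~\ref{theo:lsd}--\ref{theo:eigenvector}) that use Theorem~\ref{theo:DE} only away from the real axis.
\end{enumerate}

\subsection{Notation and organization of the paper}

\paragraph{Notations.}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral (or Euclidean), Frobenius and nuclear norms, and $\|Y\|_r=(\EE|Y|^r)^{1/r}$ for a random scalar $Y$.
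The imaginary unit is $\imath$ and the open upper half-plane is $\CC^+$.
All model parameters may depend on $n$. Constants $K$ do not, and they may change from line to line.

\paragraph{Organization of the paper.}
Section~\ref{sec:background} reviews earlier work and the tools we use.
Section~\ref{sec:main} states the results, Section~\ref{sec:discuss} discusses the proof, and Section~\ref{sec:conclusion} concludes.
The main theorem is proved in Appendix~\ref{app:DE}, and its consequences in the rest of Appendix~\ref{app:proofs}.

\section{Background and Preliminaries}
\label{sec:background}

We place the argument among earlier ones in Section~\ref{subsec:related}, list some classical facts in Section~\ref{subsec:tools}, and recall the notion of deterministic equivalent in Section~\ref{subsec:pre-DE}.

\subsection{Related work}
\label{subsec:related}

\paragraph{Random matrix theory.}
With centered features and independent weights, \eqref{eq:H} is the separable covariance model \cite{CH}.
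The standard approach to such matrices goes through an approximate fixed-point equation \cite{SB,HLN}.
Yaskov~\cite{Yaskov} gives a very short version of it for the Mar\v{c}enko--Pastur law, which concerns only the trace of the resolvent and has no weights.
Anisotropic local laws \cite{KY,FMPW} treat bilinear forms much closer to the real axis than we do, with correspondingly longer proofs.

\paragraph{Hessians and data-dependent weights.}
Matrices of the form \eqref{eq:H} arose in the analysis of spectral initialization \cite{LL,MM}, later extended to multi-index models \cite{KZM,KMP}.
Ben Arous, Gheissari, Huang and Jagannath~\cite{BGHJ} determine the bulk and all outliers for mixtures of isotropic Gaussians.
P\'ech\'e~\cite{Peche} treats isotropic features with bounded positive weights, and locates the outliers with a Schur complement and a local law.

\paragraph{Interpolation methods.}
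Following the resolvent as rank-one terms are added goes back to Mar\v{c}enko and Pastur~\cite{MP}.
Von Soosten and Warzel~\cite{vSW} follow it along characteristics for Wigner matrices.
The closest precursor of our proof is the work of Cheng and Montanari~\cite{CM} on ridge regression.
They join the population resolvent to the sample resolvent by an approximate martingale, one sample at a time, and that idea is theirs.
Their samples are unweighted, their spectral parameter is real, and their path is adjusted to the data at each step.
Our path is fixed in advance and subtracts the complex matrix $\M$, which already accounts for the dependence between $g$ and $\x$.
Replacing one summand at a time is also Lindeberg's method \cite{Chatterjee}.
In its usual form (see \cite{YMS} for a recent version for resolvents), it compares two random models, one of which must still be analyzed.

\paragraph{The fixed-point equation.}
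Lemma~\ref{lem:delta} uses two familiar devices: taking imaginary parts of the equation \cite{SB}, and viewing it as a fixed-point problem for a holomorphic self-map \cite{HRS}.
The continuation outside the support in Appendix~\ref{app:spike} is in the spirit of \cite{SC,CH}.

\subsection{Classical tools}
\label{subsec:tools}

\paragraph{Resolvents.}
If $\B$ is complex symmetric with $\Im\B\preceq\zo$, and $\eta=\Im z>0$, then $|\Im[\vv^*(\B-z\I_p)\vv]|\ge\eta\|\vv\|^2$ for every $\vv$. Hence
\begin{equation}\label{eq:res}
\|(\B-z\I_p)^{-1}\|\le1/\eta.
\end{equation}

\paragraph{Moments.}
For complex martingale differences $d_k$ and $r\ge2$, Burkholder's inequality \cite[Lemma~2.12]{BS}, followed by Minkowski's, gives
\begin{equation}\label{eq:burk}
\Big\|\sum_k d_k\Big\|_r\le K_r\Big(\sum_k\|d_k\|_r^2\Big)^{1/2}.
\end{equation}
Write $\x=\bmu+\C^{1/2}\bxi$ with $\bxi\sim\NN(\zo,\I_p)$. For every deterministic $\B\in\CC^{p\times p}$ and $r\ge2$,
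\begin{equation}\label{eq:quad}
\|\x^\T\B\x-\tr\C\B\|_r\le K\|\B\|_F,
\end{equation}
where $K$ depends only on $r$ and on bounds for $\|\bmu\|$ and $\|\C\|$.
To see this, we may take $\B$ real symmetric. The variable then equals $\bmu^\T\B\bmu+2\bmu^\T\B\C^{1/2}\bxi+\sum_j b_j(\zeta_j^2-1)$, with $b_j$ the eigenvalues of $\C^{1/2}\B\C^{1/2}$ and $\zeta_j$ independent standard Gaussians.
The first two terms have $L^r$ norm at most $K\|\B\|$, and \eqref{eq:burk} bounds the sum.

\paragraph{Stieltjes transforms.}
The following facts are needed only for Theorems~\ref{theo:lsd}--\ref{theo:eigenvector}.
Let $h$ be holomorphic on $\CC^+$, with $\Im h\ge0$ and $-\imath\eta h(\imath\eta)\to a\in[0,\infty)$ as $\eta\to\infty$.
By Herglotz's theorem, $h(z)=\int(t-z)^{-1}\rho(dt)$ for a unique positive measure $\rho$ of mass $a$.
By Stieltjes inversion, $\rho$ vanishes on an open interval exactly when $h$ continues analytically across it with real values.
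Finally, measures of bounded mass converge vaguely exactly when their transforms converge on a dense subset of $\CC^+$, and the limits correspond.

\subsection{Deterministic equivalent}
\label{subsec:pre-DE}

As in \cite{LM}, the relation $\Q\leftrightarrow\bar\Q$ means that
\[
\frac1p\tr\B(\Q-\bar\Q)\to0\qquad\text{and}\qquad\mathbf a^\T(\Q-\bar\Q)\mathbf b\to0
\]
almost surely, for all deterministic $\B,\mathbf a,\mathbf b$ of bounded norm.
Both expressions have the form $\tr\A(\Q-\bar\Q)$ with $\|\A\|_*=O(1)$: take $\A=\B/p$ or $\A=\mathbf b\mathbf a^\T$. We therefore treat them together.

\section{Main Results}
\label{sec:main}

We state the results on the bulk in Section~\ref{subsec:lsd} and on the isolated eigenpairs in Section~\ref{subsec:spikes}. Both follow from the main theorem, which is in Section~\ref{subsec:DE}.

\begin{Assumption}[High dimensional asymptotics]\label{ass:hd}
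The ratio $p/n$ tends to $c\in(0,\infty)$, the covariance $\C$ is positive definite, and $\|\w\|$, $\|\w_*\|$, $\|\bmu\|$, $\|\C\|$ are bounded.
\end{Assumption}

\begin{Assumption}[Nondegeneracy]\label{ass:nd}
At least one of the following holds:
\begin{itemize}
\item[(i)] $\liminf\frac1n\tr\C>0$, and $g$ is tight, that is, $\sup_n\PP(|g|>T)\to0$ as $T\to\infty$;
\item[(ii)] $\sup_n\EE|g|^s<\infty$ for some $s>4$.
\end{itemize}
\end{Assumption}

\begin{Remark}[Role of Assumption~\ref{ass:nd}]\label{rem:ass}
Only Assumption~\ref{ass:hd} is written in \cite{LM}. Read literally, it admits degenerate models that have no deterministic equivalent at all. Appendix~\ref{app:examples} shows that neither half of (i) can simply be dropped.
Condition (i) involves no moment, sign or smoothness of $g$.
It is automatic when $g$ has a limiting law and $\C$ has a limiting spectral measure not concentrated at zero.
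Condition (ii) allows any $\C$, and holds for the logistic, exponential and phase retrieval examples of \cite{LM}.
In the proof of Theorem~\ref{theo:DE}, the assumption serves only to bound $g/(1+g\delta)$ in $L^s$.
The original proof uses a bound of this kind without comment, when it estimates the matrix called $\mathbf D_1$ there.
\end{Remark}

For $z\in\CC^+$, let $\delta=\delta(z)$ be the solution in $\CC^+$ of
\begin{equation}\label{eq:delta}
\delta=\frac1n\tr\C\bar\Q_b,\qquad \bar\Q_b=(\beta\C-z\I_p)^{-1},\qquad\beta=\EE[\tau],\qquad\tau=\frac g{1+g\delta}.
\end{equation}
In the lower half-plane we take complex conjugates. If $g\ge0$ and $z<0$, we take the positive solution. Existence and uniqueness are proved in Appendix~\ref{app:DE}.

\subsection{Limiting spectral measure}
\label{subsec:lsd}

Let $\mu_\H$ be the empirical spectral measure of $\H$. The first consequence of the main theorem is proved in Appendix~\ref{app:lsd}.

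\begin{Theorem}[Limiting spectral measure]\label{theo:lsd}
Under Assumptions~\ref{ass:hd} and~\ref{ass:nd}, $\frac1p\tr\bar\Q_b(z)$ is the Stieltjes transform of a probability measure $\mu_n$, and $\mu_\H-\mu_n\to0$ weakly, almost surely.
If the law of $g$ converges to $\nu$ and the spectral measure of $\C$ converges to $\tilde\nu$, then $\mu_n$ converges to the probability measure with Stieltjes transform $m(z)$ determined by
\begin{equation}\label{eq:limit}
m=\int\frac{\tilde\nu(dt)}{\beta t-z},\qquad\delta=c\int\frac{t\,\tilde\nu(dt)}{\beta t-z},\qquad\beta=\int\frac{t\,\nu(dt)}{1+t\delta},\qquad\delta\in\CC^+.
\end{equation}
(If $\tilde\nu$ is the point mass at zero, read $m=-1/z$.)
\end{Theorem}

\subsection{Isolated eigenvalues and eigenvectors}
\label{subsec:spikes}

Set $\U=\C^{1/2}[\w_*,\w]$ and $\V=[\bmu,\C\w_*,\C\w]$. With $^+$ denoting the pseudoinverse, define the $3\times3$ matrices
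\[
\bLambda(z)=\EE\left[\tau\begin{bmatrix}1&(\U^+\bxi)^\T\\ \U^+\bxi&\U^+\bxi(\U^+\bxi)^\T-(\U^\T\U)^+\end{bmatrix}\right],
\qquad\G(z)=\I_3+\bLambda(z)\V^\T\bar\Q_b(z)\V.
\]
For bounded $g$, they continue analytically to the real points outside $\supp\mu_n$. This fact and the next two theorems are proved in Appendices~\ref{app:spike} and~\ref{app:eigenvector}.

\begin{Theorem}[Isolated eigenvalues]\label{theo:spike}
Let Assumption~\ref{ass:hd} hold and let $|g|$ be bounded uniformly in $n$.
Let $\lambda=\lambda_n\in\RR$ satisfy $\det\G(\lambda)=0$ and $\dist(\lambda,\supp\mu_n)\ge d$ for a fixed $d>0$.
Then $\H$ has an eigenvalue $\hat\lambda$ with $\hat\lambda-\lambda\to0$ almost surely.
\end{Theorem}

\begin{Theorem}[Isolated eigenvectors]\label{theo:eigenvector}
In Theorem~\ref{theo:spike}, suppose that zero is a simple eigenvalue of $\G(\lambda)$, with left and right eigenvectors $\vv_l,\vv_r$.
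Suppose also that $\hat\lambda$ is isolated: almost surely, for large $n$, it is simple and is the only eigenvalue of $\H$ within $d$ of $\lambda$.
Then its unit eigenvector $\hat\uu$ satisfies, almost surely,
\[
\V^\T\hat\uu\hat\uu^\T\V=-\V^\T\bar\Q_b(\lambda)\V\,\frac{\vv_r\vv_l^\T}{\vv_l^\T\G'(\lambda)\vv_r}+o(1).
\]
\end{Theorem}

\subsection{Main theorem: deterministic equivalent}
\label{subsec:DE}

Let $\P_\U=\U\U^+$ and $\balpha=\bmu+\C^{1/2}\P_\U\bxi$.
The vector $\x-\balpha=\C^{1/2}(\I_p-\P_\U)\bxi$ is centered and independent of $(\balpha,g)$. Therefore
\begin{equation}\label{eq:M}
\M(z)\equiv\EE[\tau\x\x^\T]
=\EE\Big[\tau\big(\C^{1/2}(\I_p-\P_\U)\C^{1/2}+\balpha\balpha^\T\big)\Big]
=\beta\C+\V\bLambda\V^\T.
\end{equation}
The last equality uses $\balpha=\V[1;\,\U^+\bxi]$ and $\P_\U=\U(\U^\T\U)^+\U^\T$.
The middle expression is the one in \cite[Theorem~4]{LM}. Our proof works with the first.

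\begin{Theorem}[Deterministic equivalent]\label{theo:DE}
Let Assumptions~\ref{ass:hd} and~\ref{ass:nd} hold. Let $z\in\CC\setminus\RR$, or let $g\ge0$ and $z<0$. Then
\[
\Q(z)\leftrightarrow\bar\Q(z)\equiv(\M(z)-z\I_p)^{-1}.
\]
More precisely, there are $q>2$ and $K$ such that, for every deterministic $\A\in\CC^{p\times p}$,
\begin{equation}\label{eq:rate}
\big\|\tr\A\big(\Q(z)-\bar\Q(z)\big)\big\|_q\le K\|\A\|_*\,n^{-1/2}.
\end{equation}
In particular, $\|\EE[\Q(z)]-\bar\Q(z)\|\le Kn^{-1/2}$. The constant is uniform on compact subsets of $\CC\setminus\RR$.
\end{Theorem}

\begin{Remark}[Other real points]
The equivalence also holds at every real $z$ that is separated from the singularities of both sides.
Indeed, suppose that almost surely, for large $n$, both $\Q$ and $\bar\Q$ are analytic and uniformly bounded on a fixed disc around $z$.
They are then uniformly Lipschitz on a smaller disc, so we may apply the theorem at $z+\imath\eta$ and let $\eta\downarrow0$.
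\end{Remark}

\section{Discussion}
\label{sec:discuss}

Section~\ref{subsec:compare} says which parts of the usual argument disappear. Section~\ref{subsec:universal} records an extension that needs no further work.

\subsection{Comparison with the fixed-point approach}
\label{subsec:compare}

The proof in \cite{LM} has the following components, which ours does without.
\begin{enumerate}
\item \emph{Concentration of $\Q$ around $\EE[\Q]$}, for which \cite{LM} refers to general concentration results. Here $\EE[\Q]$ plays no part, and the fluctuation and the bias are bounded in the same sum.
\item \emph{An intermediate equivalent}, built from the expected leave-one-out trace. Here $\Q$ is compared with $\bar\Q$ directly.
\item \emph{Stability of \eqref{eq:delta}}, which requires a contraction factor bounded away from one, uniformly in $n$. Here any finite constant in the recursion \eqref{eq:gronwall} is enough.
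\item \emph{Analytic continuation from $z<0$}, which is suited to positive semidefinite $\H$. Here the proof runs at the given $z$, whatever the signs of the weights.
\end{enumerate}
Unbounded weights need no truncation, because every estimate on the path involves $g$ only through $\tau$.
The resulting bound on $\|\EE[\Q]-\bar\Q\|$ is $O(n^{-1/2})$, compared with $O(n^{-1/4})$ in \cite{LM}.

\subsection{Non-Gaussian features}
\label{subsec:universal}

With $\M=\EE[\tau\x\x^\T]$, the proofs of Theorems~\ref{theo:lsd} and~\ref{theo:DE} use only two properties of the data model: the pairs $(\x_i,g_i)$ are i.i.d., and \eqref{eq:quad} holds. The weight may depend on $\x$ in any way.

Suppose that $\bxi$ has independent entries of mean zero and variance one, with each moment bounded uniformly.
Then $\|\bxi^\T\B\bxi-\tr\B\|_r\le K\|\B\|_F$ for every $r\ge2$ \cite[Lemma~B.26]{BS}, and \eqref{eq:burk} bounds the linear term, so \eqref{eq:quad} remains true.
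Both theorems therefore hold for such features. For this class, this confirms the universality of Theorem~\ref{theo:lsd} conjectured in \cite[Section~4.1]{LM}.
The isotropic sub-Gaussian case with bounded positive weights is in \cite[Theorem~7]{Peche}.

\section{Conclusions}
\label{sec:conclusion}

The deterministic equivalent of a G-GLM Hessian follows from a rank-one identity, a martingale inequality and a linear recursion.
The constant produced by the recursion grows quickly as $z$ approaches the real axis.
The method as given therefore yields no local law, and it does not exclude outliers other than those of Theorem~\ref{theo:spike}.
Neither statement is part of Theorems~1--4 of \cite{LM}, but it would be interesting to reach them along the same path.

\appendix

\section{Proofs}
\label{app:proofs}

We prove Theorem~\ref{theo:DE} first and then deduce the other three.
Throughout, $\gamma_1,\dots,\gamma_p$ are the eigenvalues of $\C$, and $\sigma=\frac1n\tr\C$.

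\subsection{Proof of Theorem~\ref{theo:DE}}
\label{app:DE}

Fix $z\in\CC^+$ and put $\eta=\Im z$. The constants below depend on $z$ only through upper bounds for $|z|$ and $1/\eta$.
The lower half-plane follows by conjugation, and $z<0$ is treated at the end.
We first check that the objects in the statement are well defined.

\begin{Lemma}\label{lem:delta}
Equation \eqref{eq:delta} has exactly one solution $\delta\in\CC^+$, and this solution is holomorphic in $z$.
Under Assumptions~\ref{ass:hd} and~\ref{ass:nd}, $\|\tau\|_s\le K$ for some $s>4$.
\end{Lemma}

\begin{proof}
For $u\in\CC^+$, define $\tau$ and $\beta$ as in \eqref{eq:delta} with $u$ in place of $\delta$, and set
\[
F(u)=\frac1n\sum_j\frac{\gamma_j}{\beta\gamma_j-z},\qquad
S=\frac1n\sum_j\frac{\gamma_j^2}{|\beta\gamma_j-z|^2},\qquad b=\|\C\||\beta|+|z|.
\]
We have $\Im\tau=-|\tau|^2\Im u$. It follows that $|\tau|\le1/\Im u$, that $|F|\le\sigma/\eta$, and that
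\begin{equation}\label{eq:imF}
\Im F(u)\ge\eta\sigma/b^2+S\|\tau\|_2^2\,\Im u.
\end{equation}
Thus $F$ is a bounded holomorphic self-map of $\CC^+$.
By the Schwarz lemma it has at most one fixed point, and $|F'|<1$ there.
Once existence is known, holomorphy in $z$ follows from the implicit function theorem.

Consider any $u\in\CC^+$ with $u=F(u)+\imath\kappa$, where $\kappa\ge0$.
By \eqref{eq:imF}, $\Im u\ge\eta\sigma/b^2$ and $S\|\tau\|_2^2\le1$.
By Cauchy--Schwarz, both $|F(u)|$ and $\sigma/b$ are at most $\sqrt{Sp/n}$.
Since also $\kappa|\tau|\le1$, we get $\|u\tau\|_2\le1+\sqrt{p/n}$ and $\|\tau\|_2\le(b/\sigma)\sqrt{p/n}$.
Now split $\EE[\tau]$ at a level $T\in(0,\infty]$, using $\tau=g(1-u\tau)$ on $\{|g|\le T\}$:
\begin{equation}\label{eq:beta}
|\beta|\le\big(2+\sqrt{p/n}\big)\|g1_{|g|\le T}\|_2+\frac b\sigma\sqrt{\frac pn\,\PP(|g|>T)}.
\end{equation}
Choose $T$ with $\|\C\|\sqrt{(p/n)\PP(|g|>T)}\le\sigma/2$. Then \eqref{eq:beta} gives
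\begin{equation}\label{eq:b}
b\le2|z|+2\|\C\|\big(2+\sqrt{p/n}\big)\|g1_{|g|\le T}\|_2.
\end{equation}

For $\kappa>0$ such a $u$ exists, by Brouwer's theorem on the half-disc $\{\Im u\ge\kappa,\ |u-\imath\kappa|\le\sigma/\eta\}$.
For fixed $n$ we can take $T$ finite, so $\Im u\ge\eta\sigma/b^2$ stays away from zero as $\kappa\downarrow0$. Any limit point is a solution $\delta\in\CC^+$.

Under (i), take $T$ independent of $n$; under (ii), take $T=\infty$.
In both cases $b\le K$, so $\Im\delta\ge\sigma/K$, while $|\delta|\le\sigma/\eta$.
Hence $|\tau|\le K/\sigma$, which settles case (i), and $|\tau|=|g||1-\delta\tau|\le K|g|$, which settles case (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:DE}]
Fix $r\in(4,s)$. By \eqref{eq:quad} and H\"older's inequality, every deterministic $\B$ satisfies
\begin{equation}\label{eq:wquad}
\|\tau(\x^\T\B\x-\tr\C\B)\|_r\le K\|\B\|_F,\qquad\text{and hence}\qquad\|\tau\x^\T\B\x\|_r\le K\|\B\|_*.
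\end{equation}
The means of these two variables are $\tr\B(\M-\beta\C)$ and $\tr\B\M$. By duality, $\|\M-\beta\C\|_F\le K$ and $\|\M\|\le K$.

Let $\H_k=\frac1n\sum_{i\le k}g_i\x_i\x_i^\T$, and define
\[
\Q_k=\Big(\H_k+\frac{n-k}n\M-z\I_p\Big)^{-1},\qquad
\R_k=\Big(\H_{k-1}+\frac{n-k}n\M-z\I_p\Big)^{-1}.
\]
Then $\Q_0=\bar\Q$, $\Q_n=\Q$, and $\R_k$ depends only on the first $k-1$ samples.
Since $\Im\tau\le0$, we have $\Im\M\preceq\zo$, so all these resolvents have norm at most $1/\eta$ by \eqref{eq:res}.
The identity $\bar\Q-\bar\Q_b=\bar\Q(\beta\C-\M)\bar\Q_b$ now gives
\begin{equation}\label{eq:start}
\|\bar\Q-\bar\Q_b\|_F\le K,\qquad\text{so that}\qquad\Big|\frac1n\tr\C\bar\Q-\delta\Big|\le Kn^{-1/2}.
\end{equation}

\medskip\noindent\emph{Step 1: the telescoping sum.}
The resolvent identity, used twice, gives
\begin{equation}\label{eq:remove}
\R_k-\Q_{k-1}=\frac1n\R_k\M\Q_{k-1}=\frac1n\R_k\M\R_k+O(n^{-2}),
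\end{equation}
where the error is bounded deterministically in spectral norm.
With $\theta_k=\frac1n\x_k^\T\R_k\x_k$, the Sherman--Morrison formula reads $(1+g_k\theta_k)(\R_k-\Q_k)=\frac1n g_k\R_k\x_k\x_k^\T\R_k$.
Divide it by $1+g_k\delta$ and write $\tau_k=g_k/(1+g_k\delta)$:
\begin{equation}\label{eq:add}
(1+\eps_k)(\R_k-\Q_k)=\frac1n\tau_k\R_k\x_k\x_k^\T\R_k,\qquad\eps_k\equiv\tau_k(\theta_k-\delta).
\end{equation}
For deterministic $\A$, put
\[
\Delta_k=\tr\A(\R_k-\Q_k),\qquad Y_k=\tau_k\x_k^\T\R_k\A\R_k\x_k,
\qquad\text{so that}\quad(1+\eps_k)\Delta_k=Y_k/n.
\]
Let $\EE_{k-1}$ be the expectation given the first $k-1$ samples. Then $\EE_{k-1}Y_k=\tr\A\R_k\M\R_k$, so \eqref{eq:remove} and \eqref{eq:add} combine to
\[
\tr\A(\Q_k-\Q_{k-1})=\frac1n(\EE_{k-1}Y_k-Y_k)+\eps_k\Delta_k+O(\|\A\|_*n^{-2}).
\]
The first term is a martingale difference, and $\|Y_k\|_r\le K\|\A\|_*$ by \eqref{eq:wquad} applied conditionally.
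Summing and using \eqref{eq:burk}, we obtain, for all $k\le n$,
\begin{equation}\label{eq:key}
\Big\|\tr\A(\Q_k-\bar\Q)-\sum_{j\le k}\eps_j\Delta_j\Big\|_r\le K\|\A\|_*n^{-1/2}.
\end{equation}

\medskip\noindent\emph{Step 2: the $\eps_k$ are small.}
Take $\A=\C/n$. The matrix $\R_j-\Q_j$ has rank at most one and norm at most $2/\eta$, so $|\Delta_j|\le K/n$. Write
\[
\eps_k=\frac{\tau_k}n\big(\x_k^\T\R_k\x_k-\tr\C\R_k\big)+\tau_k\Big(\frac1n\tr\C\R_k-\delta\Big).
\]
The first term has $L^r$ norm at most $Kn^{-1/2}$, by \eqref{eq:wquad} and $\|\R_k\|_F\le\sqrt p/\eta$.
The second is a product of independent factors. Its bracket equals $\frac1n\tr\C(\Q_{k-1}-\bar\Q)+O(n^{-1/2})$, by \eqref{eq:start} and \eqref{eq:remove}.
So \eqref{eq:key} yields
\begin{equation}\label{eq:gronwall}
\|\eps_k\|_r\le Kn^{-1/2}+\frac Kn\sum_{j<k}\|\eps_j\|_r.
\end{equation}
By induction, $\|\eps_k\|_r\le Kn^{-1/2}(1+K/n)^{k-1}\le Ke^Kn^{-1/2}$.

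\medskip\noindent\emph{Step 3: conclusion.}
Now let $\A$ be any matrix with $\|\A\|_*\le1$; note that the $\eps_k$ do not depend on $\A$.
On the event $E=\{\max_k|\eps_k|\le\frac12\}$ we have $|\Delta_k|\le2|Y_k|/n$. Therefore
\[
\Big\|1_E\sum_k\eps_k\Delta_k\Big\|_{r/2}\le\frac2n\sum_k\|\eps_k\|_r\|Y_k\|_r\le Kn^{-1/2}.
\]
Off $E$ we use $|\tr\A(\Q-\bar\Q)|\le2/\eta$, together with $\PP(E^c)\le Kn^{1-r/2}\le Kn^{-r/4}$, which follows from Markov's inequality and $r>4$.
With \eqref{eq:key} at $k=n$, this proves \eqref{eq:rate} for $q=r/2$.

Since $\sum_n n^{-q/2}<\infty$, the Borel--Cantelli lemma gives $\Q\leftrightarrow\bar\Q$.
Taking $\A$ of rank one in \eqref{eq:rate} gives the bound on $\|\EE[\Q]-\bar\Q\|$.

\medskip\noindent\emph{The case $g\ge0$, $z<0$.}
Put $\eta=|z|$, and in Lemma~\ref{lem:delta} take $u>0$ and replace $\imath\kappa$ by $\kappa$.
Then $0\le\tau\le1/u$, so $\beta\ge u\|\tau\|_2^2$, and \eqref{eq:imF} holds with the symbols $\Im$ deleted.
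Existence and the bound on $\tau$ follow as before. Uniqueness holds because $u\beta$ is nondecreasing in $u$, which makes $F(u)/u$ strictly decreasing.
Finally $\M\succeq\zo$, so all the resolvents again have norm at most $1/\eta$, and the rest of the proof is unchanged.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:lsd}}
\label{app:lsd}

By \eqref{eq:b}, $b\le2|z|+K$ with $K$ independent of $z$.
Insert this in \eqref{eq:beta}, with $T$ arbitrarily large under (i) and $T=\infty$ under (ii).
We find that $\sup_n|\beta(\imath\eta)|/\eta\to0$ as $\eta\to\infty$.
By Herglotz's theorem, each $(\beta\gamma_j-z)^{-1}$ is then the Stieltjes transform of a probability measure, and $\mu_n$ is the average of these $p$ measures.
Moreover,
\[
\int\frac{\eta^2}{t^2+\eta^2}\,\mu_n(dt)=\frac\eta p\,\Im\tr\bar\Q_b(\imath\eta)\to1\qquad(\eta\to\infty)
\]
uniformly in $n$, so the sequence $(\mu_n)$ is tight.

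By Theorem~\ref{theo:DE} and \eqref{eq:start}, almost surely $\frac1p\tr(\Q-\bar\Q_b)\to0$ on a countable dense subset of $\CC^+$.
So along any subsequence on which $\mu_n$ converges weakly, $\mu_\H$ has the same limit. By tightness, $\mu_\H-\mu_n\to0$ weakly.

Suppose now that $\nu$ and $\tilde\nu$ exist.
If $\tilde\nu$ is not the point mass at zero, then $\sigma$ is bounded below, and $\delta(z)$ stays in a compact subset of $\CC^+$.
For $u$ in such a set, $t/(1+tu)$ is bounded, continuous in $t$, and Lipschitz in $u$ uniformly in $t$.
Hence every limit point of $\delta(z)$ solves \eqref{eq:limit}.
That system has at most one solution, by the Schwarz lemma as in Lemma~\ref{lem:delta}, so $\frac1p\tr\bar\Q_b\to m$.
If $\tilde\nu$ is the point mass at zero, then (ii) must hold, $\beta$ is bounded by \eqref{eq:beta}, and $\frac1p\tr\bar\Q_b\to-1/z$.
\qed

\subsection{Proof of Theorem~\ref{theo:spike}}
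\label{app:spike}

Since $g$ is bounded, (ii) holds. We first continue the deterministic quantities across $J=(\lambda-d,\lambda+d)$.
The $p$ measures that average to $\mu_n$ vanish on $J$. So each $(\beta\gamma_j-z)^{-1}$ continues across $J$ with real values, and so do $\bar\Q_b$ and $\delta$.
By \eqref{eq:beta} with $T=\infty$, $\beta$ is bounded on $\CC^+$. Thus $(\beta\gamma_j-z)^{-1}$ has no zero on $J$, and $\beta$ continues as well.

For each value of $g$, the function $g-\tau=g^2\delta/(1+g\delta)$ has nonnegative imaginary part on $\CC^+$.
Since $-\imath\eta\delta(\imath\eta)\to\sigma$, Herglotz's theorem gives
\begin{equation}\label{eq:tau}
\tau(z)=g-\int\frac{\rho_g(dt)}{t-z},\qquad\rho_g\ge0,\qquad\rho_g(\RR)=g^2\sigma.
\end{equation}
The measure $\EE[\rho_g]$ has transform $\EE[g]-\beta$, so it vanishes on $J$. Hence $\rho_g(J)=0$ almost surely.
On the disc $D=\{|z-\lambda|<d/2\}$, the function $\tau$ is therefore analytic, with $|\tau|+|\tau'|\le K$.
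It follows that $\M$, $\bLambda$ and $\G$ are analytic on $D$ and real on $D\cap\RR$, with $\|\M\|+\|\M'\|\le K$.
By \eqref{eq:M} and Sylvester's identity,
\begin{equation}\label{eq:det}
\det\G(z)=\det\bar\Q_b(z)\cdot\det(\M(z)-z\I_p),\qquad\det\bar\Q_b(z)\ne0\quad\text{on }D.
\end{equation}
So $\lambda$ is an eigenvalue of $\M(\lambda)$, and in particular $\lambda$ is bounded.
The theorem is the case $k=1$ of the following lemma, applied to a corresponding unit eigenvector.

\begin{Lemma}\label{lem:count}
Fix $k$, and let $\W\in\RR^{p\times k}$ be deterministic, with orthonormal columns and $\|(\M(\lambda)-\lambda\I_p)\W\|\to0$.
Then almost surely $\H$ has at least $k$ eigenvalues, counted with multiplicity, within $o(1)$ of $\lambda$.
\end{Lemma}

\begin{proof}
Fix $\eta\in(0,d/2)$, and put $z=\lambda+\imath\eta$ and $\B=(\M(z)-z\I_p)\W$.
Then $\|\B\|\le K\eta+o(1)$, with $K$ independent of $\eta$.
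Since $\W^\T\bar\Q(z)\B=\I_k$, the bound \eqref{eq:rate} gives $\W^\T\Q(z)\B\to\I_k$ almost surely.
Thus $\Q(z)$ has $k$ singular values of size at least $(1-o(1))/\|\B\|$.
Its singular values are the numbers $|\lambda_j(\H)-z|^{-1}$, so $k$ eigenvalues of $\H$ lie within $K\eta+o(1)$ of $\lambda$.
Let $\eta\downarrow0$ along a sequence.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:eigenvector}}
\label{app:eigenvector}

We first show that, for some fixed $d'\in(0,d/2)$ and all large $n$, $\det\G$ has no other zero within $d'$ of $\lambda$.
Its zeros are real, by \eqref{eq:res} and \eqref{eq:det}.
Suppose that along a subsequence there are zeros $\lambda'\ne\lambda$ with $\lambda'-\lambda\to0$.
Choose real unit vectors with $\M(\lambda)\uu=\lambda\uu$ and $\M(\lambda')\uu'=\lambda'\uu'$. By \eqref{eq:tau},
\[
\M(\lambda')-\M(\lambda)=(\lambda-\lambda')\N,\qquad
\zo\preceq\N=\EE\left[\x\x^\T\int\frac{\rho_g(dt)}{(t-\lambda)(t-\lambda')}\right]\preceq K\I_p.
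\]
Multiplying by $\uu^\T$ and $\uu'$ gives $\uu^\T(\I_p+\N)\uu'=0$.
So $\uu$ and $\uu'$ span a plane, and every unit vector $a\uu+a'\uu'$ in it has $a^2+a'^2\le1+K$.
On this plane, $\M(\lambda)-\lambda\I_p$ therefore has norm $O(|\lambda-\lambda'|)$.
Lemma~\ref{lem:count} with $k=2$ then contradicts the isolation of $\hat\lambda$.

Next, let $\vv$ be a real deterministic vector of bounded norm.
By Herglotz's theorem, $\vv^\T\Q\vv$ and $\vv^\T\bar\Q\vv$ are Stieltjes transforms of positive measures of mass $\|\vv\|^2$.
By Theorem~\ref{theo:DE}, almost surely these measures have the same vague limits along subsequences.
Integrate against both the tent function $\max\{0,1-|t-\lambda|/d'\}$, recalling that $\lambda$ is bounded.
The first integral sees only the atom at $\hat\lambda$, and the second only the atom at $\lambda$. After polarization in $\vv$, we obtain
\begin{equation}\label{eq:residue}
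\V^\T\hat\uu\hat\uu^\T\V=-\Res_{z=\lambda}\V^\T\bar\Q(z)\V+o(1).
\end{equation}

It remains to compute the residue. By \eqref{eq:M} and the resolvent identity, $\bar\Q_b\V=\bar\Q\V\G$. Hence
\[
\V^\T\bar\Q\V=\V^\T\bar\Q_b\V\,\G^{-1},\qquad\G^{-1}=\I_3-\bLambda\V^\T\bar\Q\V.
\]
The second identity and \eqref{eq:res} show that the pole of $\G^{-1}$ at $\lambda$ is simple. Write $\G^{-1}=\Xi/(z-\lambda)+\Xi_0+\cdots$.
Expanding $\G\G^{-1}=\G^{-1}\G=\I_3$ gives
\[
\G(\lambda)\Xi=\Xi\G(\lambda)=\zo,\qquad\G'(\lambda)\Xi+\G(\lambda)\Xi_0=\I_3.
\]
The first relations force $\Xi=a\,\vv_r\vv_l^\T$ for a scalar $a$.
Multiplying the last by $\vv_l^\T$ gives $a\,\vv_l^\T\G'(\lambda)\vv_r=1$.
Substituting in \eqref{eq:residue} completes the proof.
\qed

\section{Two degenerate models}
\label{app:examples}

The following models support Remark~\ref{rem:ass}. Both satisfy Assumption~\ref{ass:hd}, and neither has a deterministic equivalent at any $z\in\CC^+$.
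In both, $\bmu=\w=\w_*=\zo$ and $\ell(y,h)=yh^2/2$, so that $g=y$ is independent of $\x$.

\subsection{Collapsing covariance}

Let $y$ be standard Cauchy and $\C=\diag(1,\epsilon,\dots,\epsilon)$.
For fixed $n$, as $\epsilon\downarrow0$, the entry $\Q_{11}$ tends to $(\frac1n\sum_i y_ix_{i1}^2-z)^{-1}$.
Given the features, this average is Cauchy with scale $\frac1n\sum_i x_{i1}^2$, which tends to $1$.
If $\epsilon=\epsilon_n$ decreases fast enough, $\Q_{11}$ therefore converges in law to the nonconstant variable $(y-z)^{-1}$.
Here $g$ is tight, but $\frac1n\tr\C\to0$.

\subsection{Escaping weights}

Let $n=2p$ and $\C=\diag(1,\dots,1,\epsilon)$, and let $y$ equal $0$ or $L$ with equal probabilities.
Let $N$ be the number of nonzero weights.
As $L\to\infty$, $-z\Q$ tends to the projection onto the orthogonal complement of the $N$ corresponding features.
This projection is zero if $N\ge p$. If $N<p$, its $(p,p)$ entry tends to $1$ as $\epsilon\downarrow0$.
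Choosing first $\epsilon_n$ small and then $L_n$ large, we get $-z\Q_{pp}-1_{N<p}\to0$ in probability, while $\PP(N<p)\to\frac12$.
Here $\frac1n\tr\C\to\frac12$, but $g$ is not tight.

\end{document}
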